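# The Trade-off between Running Time and Approximation Ratio for the Covering 0–1 Integer Program

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the time needed to approximate a covering 0–1 integer program (CIP) with $m$ constraints, $n$ variables and encoding length $L$ within a ratio between 1 and 2. For $1\le k\le m$ we give a deterministic algorithm with ratio $2-\frac1{64}\sqrt{k/m}$ and running time $2^{2^{O(m)}}n^kL^{O(1)}$. Together with the classical approximation scheme, it attains ratio $1+\epsilon$ in time $L^{O(1+m(1-\epsilon)^2/\epsilon)}$ for fixed $m$ and $0<\epsilon<1$. Assuming the Gap Exponential Time Hypothesis, we prove three converses. The exponent is optimal up to a factor polylogarithmic in $m/\epsilon$, for all $m\ge2$ and $0<\epsilon<1$. If the exponent may not depend on $m$, the best ratio is $2-\Theta(1/\sqrt m)$. Attaining this ratio with such an exponent requires a factor doubly exponential in a power of $m$.

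**Key words:** *approximation algorithms, covering integer program, parameterized complexity*

**Mathematics Subject Classification:** *90C27, 68W25, 68Q27*

## 1 Introduction

A covering 0–1 integer program (CIP) asks for a cheapest set of items that meets $m$ demands:

$$\text{CIP}\left|\begin{array}{lll}\min&\sum_{j\in N}c_jx_j&\\ \text{s.t.}&\sum_{j\in N}u_{ij}x_j\ge d_i,&\forall i\in M,\\ &x_j\in\{0,1\},&\forall j\in N.\end{array}\right.\tag{1.1}$$

Here $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$. The data are nonnegative integers of total binary length $L$. An algorithm has *ratio* $\alpha$ if it returns a feasible solution costing at most $\alpha$ times the optimum. We state running times separately.

When $m$ is unrestricted, CIP contains set cover, so no polynomial-time algorithm has ratio $o(\log m)$ unless P = NP (Raz and Safra 1997). Chekuri and Quanrud (2019) obtain $\ln m+\ln\ln m+O(1)$. If each constraint has at most $f$ nonzero coefficients, ratio $f$ is attainable (Carr et al. 2000; Fujito 2004). Takazawa, Mizuno and Kitahara (2019) guess the $k$ most expensive items of an optimal solution and complete them by Fujito's algorithm. This gives ratio $f-\frac{f-1}m$ for $m\ge2$, and $1+\frac1k$ for $m=1$. Their gain is largest when there are few constraints, which suggests the question studied here: *given $m$ constraints and the time to enumerate $k$ items, what is the best possible ratio?*

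Completing the guess by linear programming gives ratio $1+m/k$ (Frieze and Clarke 1984; see Grobben et al. 2025 for covering problems). This is below 2 only when $k>m$. Lokshtanov et al. (2024) show under the Exponential Time Hypothesis that no fixed-parameter algorithm has a constant ratio below 2.

The closest quantitative results concern the packing version. Under the Gap Exponential Time Hypothesis (Gap-ETH), Doron-Arad, Kulik and Manurangsi (2024) show that for large $m$, ratio $1-\epsilon$ needs an exponent near $m/\epsilon$ if $\epsilon=O(1/\log m)$, and every constant ratio needs exponent $\Omega(\sqrt m)$. They also obtain ratio $\Omega(1/\sqrt m)$ when the numbers are not too large, with a matching lower bound.

Table 1: Ratios and running times for CIP

| Ratio | Running time | Source |
|---|---|---|
| $f$ | $L^{O(1)}$ | Carr et al. 2000; Fujito 2004 |
| $f-\frac{f-1}m$ $\ (m\ge2)$ | $L^{O(1)}$ | Takazawa et al. 2019 |
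| $\ln m+\ln\ln m+O(1)$ | $L^{O(1)}$ | Chekuri and Quanrud 2019 |
| $1+m/k$ | $n^kL^{O(1)}$ | Frieze and Clarke 1984; Grobben et al. 2025 |
| $2-\frac1{64}\sqrt{k/m}$ $\ (1\le k\le m)$ | $2^{2^{O(m)}}n^kL^{O(1)}$ | **this paper** |

### Contribution

Let $\kappa(m,\epsilon)$ be the infimum of the numbers $\kappa\ge1$ such that CIP with at most $m$ constraints has an algorithm with ratio $1+\epsilon$ and running time $O(L^\kappa)$. The constant factor in this running time may depend on $m$ and $\epsilon$. Put

$$T(m,\epsilon)=\frac{m(1-\epsilon)^2}{\epsilon}.$$

Our main result is that, for all $m\ge2$ and $0<\epsilon<1$,

$$\Omega\!\left(\frac{T(m,\epsilon)}{\log^8(m/\epsilon)}\right)\le\kappa(m,\epsilon)\le4096\,T(m,\epsilon)+O(1).\tag{1.2}$$

The upper bound is unconditional (Theorem 2.4) and uses the new algorithm in Table 1. The lower bound assumes Gap-ETH (Theorem 4.5).

For $k=1$ the algorithm has ratio $2-1/(64\sqrt m)$ and an exponent independent of $m$, however large the coefficients are. We know of no earlier algorithm with such an exponent and a ratio below 2. Under Gap-ETH we prove two more statements about algorithms with such an exponent.

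- The saving $\Theta(1/\sqrt m)$ is optimal, with no logarithmic loss (Theorem 4.7).
- This saving cannot be obtained in time $2^{2^{m^{o(1)}}}L^{O(1)}$ (Theorem 4.9).

The algorithm replaces most items of an optimal solution by pairs from a short list. Each pair supplies at least $4/3$ times as much as the item it replaces, in every constraint. The surplus allows us to leave a sparse random set of items unreplaced, and to recover them by solving a set cover problem on $m$ elements. The list is inspired by the box-covering theorem of Bárány and Lehel (1987), although we do not use that theorem. The sources of the techniques in the lower bounds are given in Section 4.

### Notation and Assumption

We write $\boldsymbol u_j$ for the $j$th column. For $S\subseteq N$, let $c(S)=\sum_{j\in S}c_j$, $u_i(S)=\sum_{j\in S}u_{ij}$ and $\boldsymbol u(S)=\sum_{j\in S}\boldsymbol u_j$. We identify a solution with its set of items. The optimal value of an instance $I$ is $OPT(I)$, which is $\infty$ if $I$ is infeasible. A maximum over the empty set is 0, and $\log$ has base 2. In Sections 2 and 3 we assume that

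- the instance is feasible, which is checked by testing $N$;
- all costs are positive, since items of cost 0 can be taken in advance.

## 2 Main Algorithm

The main algorithm uses the enumeration scheme of Takazawa et al. (2019) with a new subroutine, called PR (pair replacement). We proceed in three steps.

1. We state the guarantee of PR, which has an additive error.
2. We show that knowing the $k$ most expensive items of an optimal solution removes this error.
3. We enumerate these items and derive the upper bound in (1.2).

The description of PR and the proof of the first lemma are deferred to Section 3.

**Lemma 2.1.** *The algorithm PR runs in time $2^{2^{O(m)}}L^{O(1)}$. On a feasible instance $I$ it returns a feasible set $S$ such that, for every $\delta$ with $\frac1{64m}\le\delta\le\frac1{64}$,*

$$c(S)\le(2-\delta)\,OPT(I)+128\,\delta^2m\,c_{\max},$$

*where $c_{\max}=\max_{j\in N}c_j$. If all demands are 0, it returns $\emptyset$.*

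For a nonempty set $A\subseteq N$, let $I(A)$ be the instance with items $\{j\notin A\mid c_j\le\min_{a\in A}c_a\}$ and demands $\max\{0,d_i-u_i(A)\}$. If $I(A)$ is feasible, let $S^A$ be the union of $A$ and the output of PR on $I(A)$. Then $S^A$ is feasible for $I$. Fix an optimal solution $S^*$ of $I$.

**Lemma 2.2.** *Let $1\le k\le m$ and $\delta=\frac1{64}\sqrt{k/m}$. If $|S^*|\ge k$ and $A$ consists of the $k$ most expensive items of $S^*$, then $c(S^A)\le(2-\delta)OPT(I)$.*

*Proof.* The set $S^*\setminus A$ is feasible for $I(A)$, and every item of $I(A)$ costs at most $c(A)/k$. Since $128\delta^2m/k=1/32$, Lemma 2.1 gives

$$c(S^A)\le c(A)+(2-\delta)\bigl(OPT(I)-c(A)\bigr)+\tfrac1{32}c(A)\le(2-\delta)OPT(I).\qquad\square$$

**The main algorithm**

**Input:** An instance $I$ and a positive integer $k$.

**Step 0:** If all demands are 0, return $\emptyset$.

**Step 1:** Compute $S^A$ for every $A\subseteq N$ such that $1\le|A|\le k$ and $I(A)$ is feasible.

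**Step 2:** Return the cheapest of these sets.

**Theorem 2.3.** *For $1\le k\le m$, the main algorithm has ratio $2-\frac1{64}\sqrt{k/m}$ and runs in time $2^{2^{O(m)}}n^kL^{O(1)}$.*

*Proof.* Step 1 considers at most $n^k$ sets. If $1\le|S^*|\le k$, the choice $A=S^*$ gives $S^A=S^*$. If $|S^*|>k$, Lemma 2.2 applies. □

**Theorem 2.4.** *For all $m\ge1$ and $0<\epsilon<1$, we have $\kappa(m,\epsilon)\le4096\,T(m,\epsilon)+O(1)$.*

*Proof.* If $\epsilon\ge63/64$, apply Theorem 2.3 with $k=\lceil4096\,m(1-\epsilon)^2\rceil\le m$.

Otherwise use the classical scheme, in which PR is replaced by rounding up an optimal vertex of the linear relaxation. A vertex has at most $m$ fractional coordinates. For the set $A$ of the $k$ most expensive items of $S^*$, the total cost is therefore at most $OPT(I)+m\,c(A)/k$. So $k=\lceil m/\epsilon\rceil\le4096\,T(m,\epsilon)+1$ suffices. □

## 3 Algorithm PR and Proof of Lemma 2.1

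Let $B>0$ be an estimate of the optimal value, and put

$$\eta=\frac1{640m},\qquad K=\frac m\eta,\qquad\tau=\frac BK,\qquad R=K^2\,2^{3^m}+1.\tag{3.1}$$

The *cheap* items are $N_0=\{j\mid c_j\le\tau\}$, and the *expensive* items are $N_1=\{j\mid\tau<c_j\le B\}$.

The cheap part of a solution can be taken from a short list, without losing any coverage.

**Lemma 3.1.** *In time $K^{O(m)}L^{O(1)}$ we can compute a family $\mathcal C$ of $K^{O(m)}$ subsets of $N_0$ with the following property. For every $C\subseteq N_0$ with $c(C)\le B$, some $C'\in\mathcal C$ satisfies $\boldsymbol u(C')\ge\boldsymbol u(C)$ and $c(C')\le c(C)+4\eta B$.*

*Proof.* We put $N_0$ into $\mathcal C$. This handles the case $c(N_0\setminus C)<\tau$, so assume $c(N_0\setminus C)\ge\tau$.

For each $i\in M$, order $N_0$ by nonincreasing $u_{ij}/c_j$. Cut this order into consecutive blocks, closing a block as soon as its cost reaches $\tau$. Every block costs at most $2\tau$, and every block except the last costs at least $\tau$. The blocks do not depend on $C$.

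Let $P_i$ be the shortest union of initial blocks with $c(P_i\setminus C)\ge\tau$. Then $c(P_i\setminus C)\le3\tau$. Without its last block, $P_i$ costs less than $B+\tau$, so $P_i$ has at most $K+1$ blocks. Let $\rho_i$ be the value of $u_{ij}/c_j$ at the last item of $P_i$, and let $P=\bigcup_iP_i$. By the ordering,

$$u_i(P\setminus C)\ge\rho_i\tau,\qquad u_i(C\setminus P)\le\rho_iB=K\rho_i\tau.$$

Choose $b_i\in\{0,\dots,K\}$ with $b_i\rho_i\tau\le u_i(C\setminus P)\le(b_i+1)\rho_i\tau$. The incidence vector of $C\setminus P$ is feasible for the linear program

$$\min\Bigl\{\sum_{j\in N_0\setminus P}c_jx_j\ \Big|\ \sum_{j\in N_0\setminus P}u_{ij}x_j\ge b_i\rho_i\tau\ \ (i\in M),\quad 0\le x_j\le1\Bigr\}.$$

An optimal vertex has at most $m$ fractional coordinates, so its support $P'$ costs at most $c(C\setminus P)+m\tau$. The set $C'=P\cup P'$ thus costs at most $c(C)+4m\tau=c(C)+4\eta B$. Moreover,

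$$u_i(C')\ge u_i(C\cap P)+\rho_i\tau+b_i\rho_i\tau\ge u_i(C).$$

To compute $C'$ we need only the number of blocks in each $P_i$ and the integers $b_i$. We try all of these at most $(K+1)^{2m}$ choices. □

Now consider the expensive items. A pair $\{a,b\}$ of distinct items *replaces* a third item $j$ if

$$\boldsymbol u_a+\boldsymbol u_b\ge\tfrac43\boldsymbol u_j\qquad\text{and}\qquad c_a+c_b\le2(1+\eta)c_j.\tag{3.2}$$

The next proof is a pigeonhole argument of Erdős–Szekeres type.

**Lemma 3.2.** *Among any $R$ expensive items, there are two that replace a third.*

*Proof.* Since $(1+\eta)^{K^2}\ge K$, the expensive items fall into $K^2$ classes, within each of which costs differ by a factor of at most $1+\eta$. One class contains more than $2^{3^m}$ of the given items. We consider only these.

Give each pair $a<b$ a color in $\{+,-,0\}^m$. Its $i$th entry is $+$ if $u_{ib}>\frac32u_{ia}$, is $-$ if $u_{ia}>\frac32u_{ib}$, and is $0$ otherwise. Let $\Gamma(b)$ be the set of colors of the pairs $(a,b)$ with $a<b$. There are only $2^{3^m}$ sets of colors, so $\Gamma(j)=\Gamma(b)$ for some $j<b$. The color of $(j,b)$ then lies in $\Gamma(j)$, so it is also the color of $(a,j)$ for some $a<j$.

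If the $i$th entry of this color is $+$, then $u_{ib}>\frac32u_{ij}$. If it is $-$, then $u_{ia}>\frac32u_{ij}$. If it is $0$, then both $u_{ia}$ and $u_{ib}$ are at least $\frac23u_{ij}$. Hence (3.2) holds. □

**Lemma 3.3.** *In time $L^{O(1)}$ we can compute $D\subseteq N_1$ with $|D|\le2KR^3\ln(en)$ and the following property. If $F\subseteq D$, $H\subseteq N_1\setminus D$ and $|F|+|H|\le K$, then the items of $H$ are replaced by pairwise disjoint pairs in $D\setminus F$.*

*Proof.* Let $X\subseteq N_1$ with $|X|\ge R$. A uniformly random ordered triple of distinct items of $X$ can be drawn by first choosing a random $R$-subset. By Lemma 3.2, its first two items replace the third with probability at least $R^{-3}$. Hence some pair in $X$ replaces at least $(|X|-2)/R^3$ items of $X$. Find such a pair by exhaustive search, and delete it together with the items it replaces. This deletes at least a fraction $R^{-3}$ of $X$.

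Starting from any $X\subseteq N_1$, repeat this until fewer than $R$ items remain. There are at most $R^3\ln n$ rounds, and also at most $n$ rounds. Let $D(X)$ consist of the chosen pairs and the remaining items. Then $|D(X)|\le2R^3\ln(en)$, and each item of $X\setminus D(X)$ is replaced by a pair in $D(X)$.

Define disjoint layers $D_l=D\bigl(N_1\setminus(D_1\cup\dots\cup D_{l-1})\bigr)$ for $l=1,\dots,K$, and let $D$ be their union. An item of $N_1\setminus D$ has a replacing pair in every layer. At least $K-|F|\ge|H|$ layers avoid $F$, so each item of $H$ can use its own layer. □

The last ingredient selects the items that will not be replaced. Its proof is by sampling and alteration.

**Lemma 3.4.** *For every $H\subseteq N$ and $0<p\le1/32$, there is $J\subseteq H$ such that $c(J)\ge p\,c(H)-32p^2m\,c_{\max}$ and*

$$u_i(J)-\max_{j\in J}u_{ij}\le\tfrac13u_i(H\setminus J),\qquad\forall i\in M.\tag{3.3}$$

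*Proof.* Put each item of $H$ into a set $J_0$ independently with probability $p$. For each $i\in M$, fix an order of $H$ by nonincreasing $u_{ij}$. For each $s\ge2$, mark the $s$th item of $J_0$ in this order if it is among the first $4(s-1)$ items of $H$. The expected number of marks made for one $i$ is at most

$$\sum_{s\ge2}\binom{4(s-1)}sp^s\le\sum_{s\ge2}16^{s-1}p^s\le32p^2.$$

Let $J$ consist of the items of $J_0$ that are never marked. Its expected cost is at least $p\,c(H)-32p^2mc_{\max}$, so some outcome satisfies the cost bound.

Every outcome satisfies (3.3). To see this, fix $i$, and let $j$ be the $s$th item of $J$ in the order for $i$, where $s\ge2$. Its rank in $J_0$ is at least $s$ and it is unmarked, so at least $4(s-1)$ items precede it. At least $3(s-1)$ of them lie in $H\setminus J$. Thus $u_{ij}$ is at most the average coefficient of the items of $H\setminus J$ with ranks $3s-5$, $3s-4$ and $3s-3$. These triples are disjoint for different $s$, and summing gives (3.3). □

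**Algorithm PR**

**Input:** A feasible instance $I$.

**Step 0:** If all demands are 0, return $\emptyset$. Otherwise perform Steps 1 and 2 for each $B\in\{1,2,4,\dots\}$ with $B\le2c(N)$.

**Step 1:** Compute $\mathcal C$ and $D$ by Lemmas 3.1 and 3.3.

**Step 2:** For each $C'\in\mathcal C$ and each $Y\subseteq D$ with $|Y|\le2K$, put $d'_i=d_i-u_i(C'\cup Y)$. Find a cheapest $Z\subseteq N_1\setminus D$ such that

$$\max_{j\in Z}u_{ij}\ge d'_i,\qquad\forall i\in M.\tag{3.4}$$

If one exists, record $C'\cup Y\cup Z$.

**Step 3:** Return the cheapest recorded set.

*Proof of Lemma 2.1.* The sets $C'$, $Y$ and $Z$ are disjoint, so every recorded set is feasible.

Finding $Z$ is a weighted set cover problem on at most $m$ elements. Dynamic programming over subsets of $M$ solves it in time $2^mL^{O(1)}$. Since $z^{2K}\le(2K)!\,e^z$ for $z\ge0$, the number of sets $Y$ is at most

$$\bigl(3KR^3\ln(en)\bigr)^{2K}\le(3KR^3)^{2K}(2K)!\,en=2^{2^{O(m)}}n.$$

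This proves the time bound.

Let $S^*$ be optimal, and consider a value of $B$ with $OPT(I)\le B\le2\,OPT(I)$. Split $S^*$ into

$$C=S^*\cap N_0,\qquad F=S^*\cap D,\qquad H=(S^*\cap N_1)\setminus D.$$

Expensive items cost more than $B/K$, so $|F|+|H|\le K$. Take $C'$ from Lemma 3.1, and take $J\subseteq H$ from Lemma 3.4 with $p=2\delta$. Let $Y$ consist of $F$ and the pairs that Lemma 3.3 provides for the items of $H\setminus J$. Then $|Y|\le2K$. By (3.2) and (3.3),

$$\begin{aligned}u_i(C'\cup Y)&\ge u_i(C)+u_i(F)+\tfrac43u_i(H\setminus J)\\&=u_i(S^*)-u_i(J)+\tfrac13u_i(H\setminus J)\ \ge\ d_i-\max_{j\in J}u_{ij}.\end{aligned}$$

Hence $J$ satisfies (3.4), and the set $Z$ found for $(C',Y)$ costs at most $c(J)$. The output $S$ therefore satisfies

$$\begin{aligned}c(S)&\le c(C)+4\eta B+c(F)+2(1+\eta)c(H\setminus J)+c(J)\\&\le(1+10\eta)\,OPT(I)+c(H\setminus J)\\&\le(2-2\delta+10\eta)\,OPT(I)+128\delta^2m\,c_{\max}.\end{aligned}$$

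Finally, $10\eta=1/(64m)\le\delta$. □

**Remark.** Suppose that all $u_{ij}$ are at most $U$. Rounding the nonzero coefficients down to powers of $3/2$ leaves $O(\log 2U)^m$ different columns. Any three items with the same rounded column and cost class satisfy (3.2). We may then take $R=K^2\,O(\log2U)^m$, and PR runs in time $(2m\log2U)^{O(m^3)}L^{O(1)}$.

## 4 Lower Bounds

All theorems in this section concern deterministic algorithms and hold even for unit costs. They assume the following hypothesis (Dinur 2016; Manurangsi and Raghavendra 2017).

**Gap-ETH.** *There are constants $\gamma_0,\lambda\in(0,1/2)$ and $\Delta$ with the following property. Among 3-CNF formulas with $\ell$ clauses and at most $\Delta$ occurrences of each variable, no $O(2^{\lambda\ell})$-time algorithm distinguishes the satisfiable ones from those in which every assignment falsifies more than $\gamma_0\ell$ clauses.*

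A *labeling problem* $\Pi$ consists of a graph $(V,E)$, a list $\Sigma_v$ of labels for each vertex $v$, and a map $\pi_{e,v}:\Sigma_v\to\{1,\dots,Q\}$ for each end $v$ of each edge $e$. A choice of labels $\sigma_v$ for the vertices of a set $W\subseteq V$ is *consistent* if $\pi_{e,v}(\sigma_v)=\pi_{e,w}(\sigma_w)$ for every edge $e=vw$ inside $W$. Let $\mathrm{val}(\Pi)$ be the largest size of a set with a consistent labeling, and let $|\Pi|$ be the encoding length.

**Lemma 4.1** (Doron-Arad et al. 2024, Theorem 2.2)**.** *Under Gap-ETH there are constants $\alpha,\beta\in(0,1)$ and $h_0$ such that the following holds for every fixed integer $h\ge h_0$. For labeling problems on 3-regular graphs with $|V|\le h$, no $O(|\Pi|^{\alpha h/\log h})$-time algorithm distinguishes $\mathrm{val}(\Pi)=|V|$ from $\mathrm{val}(\Pi)<(1-\beta/\log h)|V|$.*

Here and in Gap-ETH, we call the two cases YES and NO. For the instances of Lemma 4.1 we write $\nu=|V|$ and $\gamma=\beta/\log h$. By taking disjoint copies, we may assume $h/2<\nu\le h$.

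Each CIP below has a variable $x_{v,\sigma}$ of cost 1 for every vertex $v$ and label $\sigma\in\Sigma_v$. We write $y_v=\sum_\sigma x_{v,\sigma}$. An infeasible CIP is recognized at once and can only come from a NO case.

The first reduction is the usual encoding of an equation by two inequalities; compare Doron-Arad et al. (2024) and Lokshtanov et al. (2024).

**Lemma 4.2.** *A labeling problem $\Pi$ can be converted in polynomial time into a CIP instance $I$ with $|V|+2|E|$ constraints such that:*

*(a) every consistent labeling of $V$ gives a feasible solution of cost $|V|$;*

*(b) every feasible solution has $y_v\ge1$ for all $v$, and labels the vertices with $y_v=1$ consistently.*

*In particular, $OPT(I)\ge2|V|-\mathrm{val}(\Pi)$.*

*Proof.* Impose $y_v\ge1$ for each $v$. For each edge $e=vw$, impose

$$\sum_{\sigma\in\Sigma_v}\pi_{e,v}(\sigma)\,x_{v,\sigma}+\sum_{\sigma\in\Sigma_w}\bigl(Q-\pi_{e,w}(\sigma)\bigr)x_{w,\sigma}\ge Q\tag{4.1}$$

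and the same inequality with $v$ and $w$ exchanged. When $y_v=y_w=1$, these two inequalities say exactly that the labels are consistent on $e$. □

For ratios close to 2 we first apply a randomized product in the manner of Berman and Schnitger (1992). The point is to keep the number of edges small.

**Lemma 4.3.** *Fix $h$ and $0<\delta<1$, and let $r=\lceil\gamma^{-1}\ln(16/\delta)\rceil$. An instance $\Pi$ of Lemma 4.1 can be converted in time $|\Pi|^{O(r)}$ into a CIP instance $I$ with at most $68hr^2/\delta^2$ constraints. With $\nu'=\lceil\nu/\delta\rceil$, we have $OPT(I)=\nu'$ in the YES case and $OPT(I)>(2-\delta)\nu'$ in the NO case.*

*Proof.* Say that two tuples in $V^r$ *touch* if an entry of one is equal or adjacent to an entry of the other. We claim that there is a list of $\nu'$ tuples such that

(i) at most $8\nu'^2r^2/\nu$ pairs of them touch;

(ii) every $W\subseteq V$ with $|W|<(1-\gamma)\nu$ contains fewer than $\nu$ of them.

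Choose the tuples independently and uniformly. Two tuples touch with probability at most $4r^2/\nu$, so (i) fails with probability at most $1/4$ by Markov's inequality. A fixed set $W$ as in (ii) contains a given tuple with probability at most $e^{-\gamma r}\le\delta/16$. Since $\nu'\le2\nu/\delta$, property (ii) fails with probability at most

$$2^\nu\binom{\nu'}\nu\Bigl(\frac\delta{16}\Bigr)^\nu\le\Bigl(\frac e4\Bigr)^\nu<\frac34.$$

This proves the claim. Exhaustive search finds such a list in time depending only on $h$ and $\delta$.

Form a labeling problem $\Pi'$ with one vertex for each tuple in the list. Its labels are the consistent labelings of the entries of that tuple. Join two touching tuples by an edge. This edge compares their labels at common entries, and compares the values of $\pi_{e,v}$ and $\pi_{e,w}$ for every edge $e=vw$ from the first tuple to the second. This is one equation between vectors, which we encode as integers.

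In the YES case, $\mathrm{val}(\Pi')=\nu'$. A consistent labeling of a set of tuples gives a consistent labeling of the union of their entries. In the NO case, (ii) therefore gives $\mathrm{val}(\Pi')<\nu\le\delta\nu'$. Apply Lemma 4.2 to $\Pi'$. By (i), the number of constraints is at most $\nu'+16\nu'^2r^2/\nu\le68hr^2/\delta^2$. □

For ratios close to 1 we pack many equations into two constraints. This is a covering version of the dimension embedding of Doron-Arad et al. (2024).

**Lemma 4.4.** *For $1\le b\le\nu$, an instance $\Pi$ of Lemma 4.1 can be converted in time $|\Pi|^{O(1)}$ into a CIP instance $I$ with $2b$ constraints. We have $OPT(I)\le\nu$ in the YES case and $OPT(I)>\nu+\gamma b/18$ in the NO case.*

*Proof.* Split the $3\nu/2$ edges into $b$ nonempty classes of at most $3\nu/b$ edges each. For a class $F$, let $\deg_F(v)$ be the number of its edges at $v$.

Consider the equations $y_v=1$ for the vertices with $\deg_F(v)>0$, together with (4.1) as an equation for each edge of $F$. Multiply them by distinct powers of an integer exceeding every value that either side takes on 0–1 vectors, and add them. The resulting equation $\psi_F(\boldsymbol x)=\psi_F^*$ is equivalent to the whole system on 0–1 vectors. Let $G$ be an integer exceeding $\psi_F^*$ and all coefficients of $\psi_F$, and impose

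$$\psi_F(\boldsymbol x)\ge\psi^*_F,\qquad G\sum_v\deg_F(v)\,y_v-\psi_F(\boldsymbol x)\ge G\sum_v\deg_F(v)-\psi^*_F.$$

All coefficients and demands are nonnegative. A consistent labeling of $V$ satisfies both constraints with equality.

Now take a feasible solution of cost $\nu+s$. Adding the two constraints shows that the integer $\xi_F=\sum_v\deg_F(v)(y_v-1)$ is nonnegative. If $\xi_F=0$, both are tight, so all equations of $F$ hold. By 3-regularity, $\sum_F\xi_F=3s$. Thus at most $3s$ classes have $\xi_F>0$, and their edges meet at most $18s\nu/b$ vertices. All other vertices have exactly one label, and these labels are consistent. In the NO case this forces $18s\nu/b>\gamma\nu$. □

**Theorem 4.5.** *Under Gap-ETH, $\kappa(m,\epsilon)=\Omega\bigl(T(m,\epsilon)/\log^8(m/\epsilon)\bigr)$, uniformly over $m\ge2$ and $0<\epsilon<1$.*

*Proof.* Write $T=T(m,\epsilon)$ and $\Lambda=\log(m/\epsilon)>1$. Suppose that ratio $1+\epsilon$ is attained in time $O(L^\kappa)$. Since $\kappa\ge1$, we may assume that $T/\Lambda^8$ exceeds a large absolute constant. The integers $h$ chosen below are then at least $h_0$.

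First let $\epsilon\le\beta/(54\Lambda)$. Take $h=\lfloor\beta m/(54\epsilon\Lambda)\rfloor\ge m$ and $b=\lfloor m/2\rfloor$. Then $m/3\le b\le\nu$ and $\log h\le\Lambda$, so

$$\frac{\gamma b}{18}\ge\frac{\beta m}{54\Lambda}\ge\epsilon h\ge\epsilon\nu.$$

By Lemma 4.4, the algorithm separates YES from NO in time $|\Pi|^{O(\kappa)}$. Lemma 4.1 gives $\kappa=\Omega(h/\log h)=\Omega(T/\Lambda^2)$.

Next let $\epsilon>\beta/(54\Lambda)$, and put $\delta=1-\epsilon$. Then $\delta^2m=\epsilon T=\Omega(T/\Lambda)$, and in particular $\delta^2m\ge1$. For every $h\le m$, the number $r$ in Lemma 4.3 is therefore $O(\Lambda^2)$. Take $h=\lfloor c_0\delta^2m/\Lambda^4\rfloor$, where the absolute constant $c_0$ is so small that $68hr^2/\delta^2\le m$. By Lemma 4.3, the algorithm separates YES from NO in time $|\Pi|^{O(r\kappa)}$. Lemma 4.1 gives $\kappa=\Omega\bigl(h/(r\log h)\bigr)=\Omega(T/\Lambda^8)$. □

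This completes the proof of (1.2). For the last two theorems we start directly from a formula. As in Chalermsook et al. (2020), we use sets of clauses such that any few of them contain almost all clauses.

**Lemma 4.6.** *Let $t\ge2$ be a power of two and $s=\lceil t\ln(2/\gamma_0)\rceil$. Let $\nu\ge s$ and $\ell\ge(2\nu)^s$. Given $\ell$ clauses, we can construct in polynomial time $\nu$ sets $\Phi_1,\dots,\Phi_\nu$ of at most $2\ell/t$ clauses each, any $s$ of which together omit at most $\gamma_0\ell$ clauses.*

*Proof.* Let $\mathbb F$ be a field whose order is a power of two in $[\nu,2\nu)$. Regard the indices $v$ as distinct elements of $\mathbb F$, and fix $X\subseteq\mathbb F$ with $|X|=|\mathbb F|/t$. Distribute the clauses as evenly as possible among the polynomials of degree less than $s$, so that each receives at most $2\ell/|\mathbb F|^s$ clauses. Let $\Phi_v$ contain the clauses of the polynomials $g$ with $g(v)\in X$.

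The values of a random polynomial at $s$ distinct points are independent and uniform. Hence $|\Phi_v|\le2\ell/t$, and any $s$ sets omit at most $2(1-1/t)^s\ell\le\gamma_0\ell$ clauses. □

We use one vertex $v$ for each set $\Phi_v$. It receives a set $W_v$ of $O(\ell/t)$ Boolean variables, including all variables of $\Phi_v$. Its labels are the assignments to $W_v$ that satisfy $\Phi_v$. Two labels *agree* if they coincide on their common variables, and an edge requires agreement. In the YES case, a satisfying assignment gives pairwise agreeing labels to all vertices. By Lemma 4.6,

$$\text{in the NO case, no }s\text{ distinct vertices have pairwise agreeing labels.}\tag{4.2}$$

**Theorem 4.7.** *Under Gap-ETH there is a constant $C_0$ such that, for all $m\ge1$ and $\kappa\ge1$, no algorithm for CIP with at most $m$ constraints has ratio $2-C_0\kappa/\sqrt m$ and running time $O(L^\kappa)$.*

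*Proof.* Take a power of two $t=\Theta(\kappa)$ with a sufficiently large implied constant, so that $s=O(\kappa)$. Let $\nu=\lfloor\sqrt m\rfloor$. We exclude the ratio $2-2s/\sqrt m$. If $\nu<s$, this ratio is less than 1, so assume $\nu\ge s$.

For a sufficiently large formula, let $W_v$ be the set of variables of $\Phi_v$, and join all pairs of vertices. Lemma 4.2 gives, in time $2^{O(\ell/t)}$, a CIP with $\nu^2\le m$ constraints. Its optimum is $\nu$ in the YES case. By (4.2), it exceeds $2\nu-s$ in the NO case. Since $s/\nu\le2s/\sqrt m$, the algorithm would separate the two cases in time $2^{O(\kappa\ell/t)}=O(2^{\lambda\ell})$. □

The constraints (4.1) lose their force when a vertex takes two labels. The next lemma uses very large coefficients to obtain constraints that remain effective against two labels. Its orders come from the lexicographic construction of scrambling orders (Spencer 1971).

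**Lemma 4.8.** *For distinct vertices $v$ and $w$, we can construct in time $2^{O(\ell/t)}$ a set of $O(\log\ell)$ covering constraints with the following properties.*

*(a) They hold if $y_v=y_w=1$ and the two labels agree.*

*(b) If they hold, $y_w=1$ and $y_v\in\{1,2\}$, then the label of $w$ agrees with one of the labels of $v$.*

*Proof.* Number the at most $3\ell$ Boolean variables in binary. A *mask* is a 0–1 function on the variables that is a constant, one fixed bit of the number, or the complement of such a bit. There are $O(\log\ell)$ masks. Any prescribed values on one or two variables are taken by some mask.

Let $W_v\cap W_w=\{z_1,\dots,z_r\}$. For a mask $\mu$ and a label $\sigma$ of $v$ or $w$, put

$$\phi_\mu(\sigma)=\sum_{l=1}^r2^{l-1}\bigl(\sigma(z_l)\oplus\mu(z_l)\bigr).$$

With $G=3^{2^r}$, impose for every mask the constraint

$$\sum_{\sigma\in\Sigma_w}\bigl(G-3^{\phi_\mu(\sigma)}\bigr)x_{w,\sigma}+\sum_{\sigma\in\Sigma_v}3^{\phi_\mu(\sigma)}x_{v,\sigma}\ge G.\tag{4.3}$$

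The coefficients are nonnegative and have $2^{O(\ell/t)}$ bits. Agreeing labels satisfy (4.3) with equality, which proves (a).

For (b), let $\sigma$ be the label of $w$, and let $\sigma',\sigma''$ be the labels of $v$, with $\sigma'=\sigma''$ if $y_v=1$. Suppose that neither agrees with $\sigma$. Let $z'$ and $z''$ be the last variables in the list $z_1,\dots,z_r$ at which $\sigma'$ and $\sigma''$, respectively, differ from $\sigma$. Choose $\mu$ with $\mu(z')\ne\sigma(z')$ and $\mu(z'')\ne\sigma(z'')$. Then $\phi_\mu(\sigma)$ exceeds both $\phi_\mu(\sigma')$ and $\phi_\mu(\sigma'')$. The left side of (4.3) is at most $G-3^{\phi_\mu(\sigma)}+2\cdot3^{\phi_\mu(\sigma)-1}<G$, a contradiction. □

**Theorem 4.9.** *Assume Gap-ETH. For every $0<\theta<4/7$ there is $\zeta>0$ such that no algorithm for CIP with running time $2^{2^{m^\zeta}}L^{O(1)}$ has ratio $2-m^{-\theta}$ for all large $m$.*

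*Proof.* Choose an integer $a\ge1$ with $(7+1/a)\theta<4$, and let $\zeta=1/(7a+2)$. Suppose that such an algorithm exists, with exponent $\kappa\ge1$ on $L$. Fix a power of two $t$ that is large compared with $\kappa/\lambda$, and let $s$ be as in Lemma 4.6. Given a sufficiently large formula, put

$$q=\lceil\log^a\ell\rceil,\qquad\nu=q^3t^3(sq+3).$$

Then $\ell\ge(2\nu)^s$, so Lemma 4.6 applies.

Split the Boolean variables into $t$ blocks of size at most $\lceil3\ell/t\rceil$. Split the $\nu$ vertices into $q$ groups of equal size. Give each vertex a *type*, consisting of an ordered triple of groups and an ordered triple of blocks, with repetitions allowed. Do this so that each type is given to exactly $sq+3$ vertices. Let $W_v$ consist of the variables of $\Phi_v$ and the three blocks in the type of $v$.

Impose the constraints of Lemma 4.2 for the graph in which each group is a clique. For each $v$, and each $w\ne v$ in one of the three groups in the type of $v$, also impose the constraints of Lemma 4.8. The number $m$ of constraints satisfies

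$$\nu\le m=O\Bigl(\frac{\nu^2}q\log\ell\Bigr)=O(q^{7+1/a}),$$

where the implied constants depend on $t$. In the YES case the optimum is $\nu$.

We claim that in the NO case every feasible solution costs more than $2\nu-s^2$. Let $V_1=\{v\mid y_v=1\}$. Since every $y_v\ge1$, the cost is at least

$$2\nu-|V_1|+|\{v\mid y_v\ge3\}|.\tag{4.4}$$

The claim follows if $|V_1|<s^2$, so assume $|V_1|\ge s^2$. By Lemma 4.2(b) and (4.2), each group contains fewer than $s$ vertices of $V_1$. Hence $|V_1|<sq$.

A graph on at least $s^2\ge\binom{s+1}2$ vertices has a triangle or an independent set of size $s$, by the standard bound on Ramsey numbers. Apply this to the graph of disagreeing pairs in $V_1$. By (4.2), there are $w_1,w_2,w_3\in V_1$ whose labels disagree pairwise. For each of the three pairs, pick a variable on which it disagrees.

Some type consists of the groups of $w_1,w_2,w_3$ and the blocks of these three variables. At least $sq$ vertices $v\notin\{w_1,w_2,w_3\}$ have this type. Suppose that such a vertex has $y_v\le2$. By Lemma 4.8(b), two of the labels of $w_1,w_2,w_3$ agree with the same label of $v$. This is impossible, because $W_v$ contains a variable on which those two labels disagree. Hence at least $sq$ vertices have $y_v\ge3$, and (4.4) exceeds $2\nu$. This proves the claim.

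Since $\nu\ge q^4$ and $m^\theta=o(q^4)$, we have $(2-m^{-\theta})\nu\le2\nu-s^2$ for large $\ell$. So the algorithm separates YES from NO. Moreover, $m=O(\log^{7a+1}\ell)$ gives $m^\zeta=o(\log\ell)$. The total running time is $2^{\ell^{o(1)}}\cdot2^{O(\kappa\ell/t)}=O(2^{\lambda\ell})$, contrary to Gap-ETH. □

Taking $1/2<\theta<4/7$ shows that, under Gap-ETH, the factor $2^{2^{O(m)}}$ in Theorem 2.3 cannot be replaced by $2^{2^{m^{o(1)}}}$, even for $k=1$.
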